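# ASYMPTOTICALLY OPTIMAL BOUNDS ON THE VALUE OF THE STOCHASTIC SOLUTION FROM GROUP SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

The value of the stochastic solution of a two-period linear program with $k$ scenarios can be bounded by solving subproblems with at most $l$ scenarios. We obtain from these subproblems an interval that lies inside the usual one and has guaranteed accuracy. Suppose that the first period affects the second through $n<l$ linear quantities. Measured from the wait-and-see value, our upper and lower bounds on the recourse problem are then within a factor $k/(l-n)$. For equally likely scenarios they differ by at most $nR/(4(l-n))$, where $R$ is the largest regret of a subproblem solution. Among rules that use only the subproblem solutions and their costs, both worst case guarantees are asymptotically optimal, constants included. The usual averaged bound can lose a factor $(k/l)^n$, and can err by a multiple of $R\sqrt{n/l}$.

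*Key words:* Stochastic Programming, Value of the Stochastic Solution, Group Subproblems, Helly's Theorem.

## 1. Introduction

A planner with a deterministic model may want to know what a stochastic model would save before solving one. Birge [4] called this saving the *value of the stochastic solution* (VSS). His Theorem 4.6 encloses it between two chains of bounds computed from small groups of scenarios. One chain averages the optimal values of the groups. The other evaluates the solution of each group under all scenarios and keeps the best.

Sandıkçı, Kong and Schaefer [15] developed these chains for mixed-integer programs. Maggioni, Allevi and Bertocchi [9] and Maggioni and Pflug [10] treated several periods and more general dissections of the distribution. Bakir et al. [1] and Ryan et al. [14] improved on averaging by searching for a good partition of the scenarios. Maggioni and Spinelli [11] give a recent survey. These papers establish validity and monotonicity and report computational experience. We know of no earlier determination of how accurately the group subproblems can locate VSS.

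We answer this question asymptotically for two-period programs with continuous variables and finitely many scenarios. We first show that both known chains can be very inaccurate. We then replace averaging by a fractional packing of the groups, and selection by interpolation among their solutions. Theorem 4.4, the main result, bounds the distance between the two resulting values. Theorem 4.5 shows that no other use of the same information has an appreciably better guarantee. These results concern accuracy for a given group size. We make no claim about running time relative to a direct solution of the recourse problem.

## 2. The recourse problem and its group subproblems

Let $X=\{x\ge0\mid A_1x=b_1\}$, and let the random vector $\xi$ take the values $\xi^1,\dots,\xi^k$ with positive probabilities $p_1,\dots,p_k$. The cost of $x\in X$ in scenario $i$ is

$$\phi_i(x)=c_1x+Q_i(B_1x),\qquad Q_i(z)=\min\{c_2y\mid A_2y=\xi^i+z,\ y\ge0\},\tag{1}$$

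with $Q_i(z)=+\infty$ if no $y$ is feasible. Put $w_i=\min_X\phi_i$. The recourse and wait-and-see values are

$$\mathrm{RP}=\min_{x\in X}\sum_ip_i\phi_i(x),\qquad \mathrm{WS}=\sum_ip_iw_i.$$

We assume that RP and all $w_i$ are finite. We do not assume that $X$ is bounded or that recourse is always feasible.

Let $\bar x$ solve the problem in which $\xi$ is replaced by its mean $\bar\xi$, and let $\mathrm{EEV}=\sum_ip_i\phi_i(\bar x)$. Then $\mathrm{VSS}=\mathrm{EEV}-\mathrm{RP}$, and the expected value of perfect information is $\mathrm{EVPI}=\mathrm{RP}-\mathrm{WS}$.

Throughout, $n$ is a positive integer with

$$\dim(B_1X)\le n,\tag{2}$$

and we regard $B_1X$ as a subset of $\mathbf R^n$. Both the number of first period variables and the number of second period rows are admissible values of $n$.

For a nonempty set $S$ of scenarios, the *group subproblem* minimizes $\sum_{i\in S}p_i\phi_i$ over $X$. Up to a positive factor, this is the recourse problem conditional on $S$. We fix an optimal solution $x_S$ for each $S$, put $x_\emptyset=\bar x$, and define

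$$z_S=B_1x_S,\qquad e_{iS}=p_i\bigl(\phi_i(x_S)-w_i\bigr),\qquad v(S)=\sum_{i\in S}e_{iS}.$$

The weighted regret $e_{iS}$ is nonnegative. It is finite for $i\in S$, and may be infinite otherwise.

Let $\mathcal S_l$ be the family of sets of at most $l$ scenarios, where $1\le l\le k$. The known bounds are

$$\mathrm{SGEV}(l)=\mathrm{WS}+\binom{k-1}{l-1}^{-1}\sum_{|S|=l}v(S),\qquad
\mathrm{EGEV}(l)=\mathrm{WS}+\min_{S\in\mathcal S_l}\sum_{i=1}^ke_{iS}.\tag{3}$$

They satisfy $\mathrm{WS}\le\mathrm{SGEV}(l)\le\mathrm{RP}\le\mathrm{EGEV}(l)\le\mathrm{EEV}$. We retain Birge's names but use the normalization of [15], since the scenario weights printed in [4, (19)] do not in general sum to one.

Birge also places $\bar\xi$ in every group, with its probability $\bar p<1$. To obtain that version, replace $\phi_i$ by $\bar p\bar\phi+(1-\bar p)\phi_i$ and $p_i$ by $p_i/(1-\bar p)$, for the scenarios other than $\bar\xi$. Here $\bar\phi$ is the cost under $\bar\xi$, and its constraints are kept when $\bar p=0$. This leaves RP unchanged and turns WS into Birge's pairs bound SPEV. Our guarantees cover this version too, since their proofs need only that $\phi_i(x)=c_1x+Q_i(B_1x)$ with $Q_i$ convex, and that the group minima are attained.

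Lastly, we define the largest regrets

$$R_i=\max_{\emptyset\ne S\in\mathcal S_l}\bigl(\phi_i(x_S)-w_i\bigr),\qquad R=\max_iR_i.$$

If $|\phi_i-\phi_j|\le\Delta$ on $X$ for all $i,j$, then each $\phi_i$ is within $\Delta$ of every conditional objective, so $R\le2\Delta$. Under complete recourse the second period value is Lipschitz in its right-hand side. In that case $R$ is at most a constant times the diameter of the support of $\xi$, independently of $k$ and $l$.

## 3. The accuracy of the known bounds

A *fixed average of order $l$* is a lower bound of the form

$$\mathrm{FA}=\mathbf E_\mu\Bigl[\min_{x\in X}\sum_i\mu_i\phi_i(x)\Bigr].$$

Here $\mu$ is a random probability vector with mean $p$ and at most $l$ positive entries, and its distribution is chosen from $p$ alone. Examples are $\mathrm{SGEV}(l)$, the expected optimal value of a sample of size $l$ [12], and the dissection bounds of [10] when the dissection does not depend on the costs. Put

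$$\theta=\binom{l-1}{n}\Big/\binom{k-1}{n}\le(l/k)^n.$$

**Theorem 3.1.** *Let $n<l<k$. Among problems satisfying (2), the following occur.*

(a) *For each fixed average of order $l$, there is a problem with $\mathrm{EVPI}>0$ and $\mathrm{FA}-\mathrm{WS}\le\theta\,\mathrm{EVPI}$.*

(b) *If $p_i=1/k$ and $k\ge16l$, then for each fixed average of order $l$ there is a problem with $R\le1$ and $\mathrm{RP}-\mathrm{FA}\ge\frac18\sqrt{n/l}$.*

(c) *If $p_i=1/k$, $n\ge2$ and $\varepsilon>0$, there are a problem and a choice of $\bar x$ with $R\le1+\varepsilon$, $\mathrm{EVPI}\le\varepsilon$ and $\mathrm{EGEV}(l)-\mathrm{RP}\ge1-l/k-\varepsilon$.*

**Proof.** See Examples A.1, A.2 and A.3. ∎

Part (b) is a form of the familiar square root bias of sampling [16, Chapter 5]. Part (c) adapts a construction of Feldman [5].

## 4. Bounds of guaranteed accuracy

Our lower bound on RP is

$$\mathrm{LB}(l)=\mathrm{WS}+\max\Bigl\{\sum_{S\in\mathcal S_l}\alpha_Sv(S)\Bigm|\alpha\ge0,\ \sum_{S\ni i}\alpha_S\le1\text{ for all }i\Bigr\}.\tag{4}$$

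It is a fractional version of the best partition bound sought in [1, 14]. Every partition into groups of at most $l$ scenarios is feasible in (4).

For the upper bound, we interpolate the regrets of each scenario separately:

$$g_i(z)=\min\Bigl\{\sum_S\omega_Se_{iS}\Bigm|\omega\ge0,\ \sum_S\omega_S=1,\ \sum_S\omega_Sz_S=z\Bigr\}.\tag{5}$$

The sums run over those $S\in\mathcal S_l$ with $e_{iS}<\infty$, and $g_i(z)=+\infty$ if (5) is infeasible. Thus $g_i$ is a nonnegative, proper, polyhedral convex function with compact domain, and $g_i(z_S)\le e_{iS}$ for all $S\in\mathcal S_l$. We put

$$\mathrm{UB}(l)=\mathrm{WS}+\min_z\sum_ig_i(z).\tag{6}$$

This is a restricted master problem of the Dantzig–Wolfe type used in [7, 8], with the group solutions as its columns.

Both (4) and (6) are linear programs whose coefficients are already computed for (3). The constructions are of familiar kinds; our contribution is the estimate of the distance between them. We need three lemmas.

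**Lemma 4.1.** $\mathrm{SGEV}(l)\le\mathrm{LB}(l)\le\mathrm{RP}\le\mathrm{UB}(l)\le\mathrm{EGEV}(l)$. *Moreover, $\mathrm{LB}$ is nondecreasing and $\mathrm{UB}$ is nonincreasing in $l$.*

**Proof.** The weights $\alpha_S=\binom{k-1}{l-1}^{-1}$ on the sets of size $l$ are feasible in (4), which gives the first inequality. For any feasible $\alpha$ and any $x\in X$ of finite expected cost,

$$\sum_ip_i(\phi_i(x)-w_i)\ge\sum_S\alpha_S\sum_{i\in S}p_i(\phi_i(x)-w_i)\ge\sum_S\alpha_Sv(S).$$

This gives the second.

For the third, suppose that all $g_i(z)$ are finite. Let $\omega^i$ attain (5), and put $x^i=\sum_S\omega^i_Sx_S$. Then $x^i\in X$ and $B_1x^i=z$, and convexity gives $p_i(\phi_i(x^i)-w_i)\le g_i(z)$. The point $\hat x=\sum_ip_ix^i$ of $X$ also has $B_1\hat x=z$. Hence

$$\sum_ip_i\phi_i(\hat x)=\sum_ip_i\bigl(c_1x^i+Q_i(z)\bigr)\le\mathrm{WS}+\sum_ig_i(z).$$

The fourth inequality follows by trying each $z_S$ in (6). Increasing $l$ only adds variables to (4) and (5), which proves monotonicity. ∎

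**Lemma 4.2.** *If $n<l\le k$, then $\theta\,(\mathrm{UB}(l)-\mathrm{WS})\le\mathrm{SGEV}(l)-\mathrm{WS}$. In particular, $\mathrm{UB}(l)$ is finite.*

**Proof.** Let $N=\binom{k-n-1}{l-n-1}$, and consider the convex sets

$$K_i=\Bigl\{z\in\mathbf R^n\Bigm|g_i(z)\le\frac1N\sum_{|S|=l,\ S\ni i}e_{iS}\Bigr\}.$$

A set $H$ of $n+1$ scenarios lies in exactly $N$ groups of size $l$. The mean of their points $z_S$ belongs to $K_i$ for every $i\in H$, because $g_i$ is convex and the regrets are nonnegative. Thus every $n+1$ of the sets $K_i$ meet, and by Helly's theorem some $z$ lies in all of them. Adding their defining inequalities gives

$$\sum_ig_i(z)\le N^{-1}\sum_{|S|=l}v(S).$$

The result follows from (3), since $N=\theta\binom{k-1}{l-1}$. ∎

With Theorem 3.1(a), this shows that $\theta$ is exactly the worst case fraction of EVPI recovered by $\mathrm{SGEV}(l)$.

The next lemma finds a small group that is balanced in the same way as the whole scenario set. Its count of fractional coordinates follows the vector balancing arguments of Grinberg and Sevast'yanov [6] and Bárány and Grinberg [3]. The path argument is the one used by Balinski [2]. A coordinate is *fractional* if it lies strictly between 0 and 1.

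**Lemma 4.3.** *Let $n<l<k$, let $s_1,\dots,s_k\in\mathbf R^n$ sum to zero, and let $\gamma\in\mathbf R^k$ satisfy $\sum_i\gamma_i\ge0$. There is $\lambda\in[0,1]^k$, with at most $l$ positive coordinates and at most $n$ fractional coordinates, such that*

$$\sum_i\lambda_is_i=0,\qquad\sum_i\lambda_i\gamma_i\ge\frac{l-n}{k}\sum_i\gamma_i.$$

**Proof.** Consider the polytope $\Lambda=\{\lambda\in[0,1]^k\mid\sum_i\lambda_is_i=0\}$. If a point of $\Lambda$ has $f$ fractional coordinates, the smallest face containing it has dimension at least $f-n$. A vertex therefore has at most $n$ fractional coordinates, and the midpoint of an edge has at most $n+1$.

The vectors $\mathbf0$ and $\mathbf1$ are vertices of $\Lambda$. The linear function

$$h(\lambda)=\sum_i\lambda_i\gamma_i-\frac1k\Bigl(\sum_i\lambda_i\Bigr)\Bigl(\sum_i\gamma_i\Bigr)$$

vanishes at both. From each of them, a path of edges on which $h$ does not decrease leads to the face where $h$ is largest. The graph of that face is connected. There is consequently a path of edges from $\mathbf0$ to $\mathbf1$ on which $h\ge0$.

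Since $l<k$, this path has consecutive vertices $\lambda,\lambda'$ such that $\lambda$ has at most $l$ positive coordinates and $\lambda'$ has at least $l+1$. Their midpoint has at least $l+1$ positive coordinates, of which at most $n+1$ are fractional. At least $l-n$ of its coordinates therefore equal one, and these coordinates equal one in $\lambda$ as well. Hence $\sum_i\lambda_i\ge l-n$, and $h(\lambda)\ge0$ gives the required inequality. ∎

We can now state the main result.

**Theorem 4.4.** *Assume (2), and let $n<l\le k$. If $\mathrm{EEV}$ is finite, then*

$$0\le\mathrm{EEV}-\mathrm{EGEV}(l)\le\mathrm{EEV}-\mathrm{UB}(l)\le\mathrm{VSS}\le\mathrm{EEV}-\mathrm{LB}(l)\le\mathrm{EEV}-\mathrm{SGEV}(l).\tag{7}$$

*Whether or not $\mathrm{EEV}$ is finite,*

$$\mathrm{UB}(l)-\mathrm{WS}\le\frac{k}{l-n}\bigl(\mathrm{LB}(l)-\mathrm{WS}\bigr),\tag{8}$$

*and, for every $\beta\ge0$,*

$$\mathrm{UB}(l)-\mathrm{LB}(l)\le\frac{kn\beta}{4(l-n)}+\sum_i(p_iR_i-\beta)^+.\tag{9}$$

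*In particular, if the scenarios are equally likely, then*

$$\mathrm{UB}(l)-\mathrm{LB}(l)\le\frac{nR}{4(l-n)}.\tag{10}$$

**Proof.** Lemma 4.1 gives (7). If $l=k$, both new bounds equal RP, so we assume $l<k$.

By Lemma 4.2, the minimum in (6) is finite. Let $z^*$ attain it, and put $a_i=g_i(z^*)$, so that $\sum_ia_i=\mathrm{UB}(l)-\mathrm{WS}$. For proper polyhedral convex functions whose domains meet, the subdifferential of the sum is the sum of the subdifferentials [13, Theorem 23.8]. We may therefore choose $s_i\in\partial g_i(z^*)$ with $\sum_is_i=0$. For every $S\in\mathcal S_l$,

$$e_{iS}\ge g_i(z_S)\ge a_i+s_i\cdot(z_S-z^*).$$

Consequently, whenever $\lambda\ge0$ and $\sum_i\lambda_is_i=0$,

$$\sum_i\lambda_ia_i\le\sum_{i:\lambda_i>0}\lambda_ie_{iS}\qquad\text{for all }S\in\mathcal S_l.\tag{11}$$

To prove (8), apply Lemma 4.3 with $\gamma=a$, and let $S$ be the support of $\lambda$. By (11),

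$$\frac{l-n}{k}\sum_ia_i\le\sum_i\lambda_ia_i\le v(S)\le\mathrm{LB}(l)-\mathrm{WS}.$$

To prove (9), we may assume that all $R_i$ are finite. Linear programming duality in (4) provides $r\ge0$ with

$$\sum_ir_i=\mathrm{LB}(l)-\mathrm{WS},\qquad\sum_{i\in S}r_i\ge v(S)\quad(S\in\mathcal S_l).$$

Put $d_i=(p_iR_i-\beta)^+$ and $\gamma_i=a_i-r_i-d_i$. Then (9) says that $\sum_i\gamma_i\le kn\beta/(4(l-n))$. This is clear if the sum is negative. Otherwise, take $\lambda$ from Lemma 4.3 for this $\gamma$.

Every subset $S$ of the support of $\lambda$ belongs to $\mathcal S_l$. If $S$ is nonempty, then $e_{iS}\le\beta+d_i$ for all $i$, and (11) gives

$$\sum_i\lambda_ia_i\le v(S)+\sum_{i\notin S}\lambda_i(\beta+d_i)\le\sum_{i\in S}r_i+\sum_{i\notin S}\lambda_i(\beta+d_i).\tag{12}$$

For $S=\emptyset$, (12) follows by applying (11) to any nonempty group.

Now draw $S$ at random, including each $i$ independently with probability $\lambda_i$. Taking expectations in (12) yields

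$$\sum_i\lambda_ia_i\le\sum_i\lambda_ir_i+\sum_i\lambda_i(1-\lambda_i)(\beta+d_i).$$

At most $n$ coordinates of $\lambda$ are fractional, so

$$\frac{l-n}{k}\sum_i\gamma_i\le\sum_i\lambda_i\gamma_i\le\beta\sum_i\lambda_i(1-\lambda_i)\le\frac{n\beta}{4}.$$

This proves (9). The choice $\beta=R/k$ gives (10). ∎

By (8), the lower bound recovers at least the fraction $(l-n)/k$ of EVPI. For $n=10$, $l=100$ and $k=1000$, this is $0.09$, whereas no fixed average can guarantee $10^{-10}$. The upper bound comes with the decision $\hat x$ of Lemma 4.1. This decision is feasible in every scenario even if no $x_S$ is, and its expected regret is at most $k/(l-n)$ times EVPI.

Inequality (10) does not involve $k$. For equally likely scenarios and a width of $\varepsilon R$, groups of size $n+\lceil n/(4\varepsilon)\rceil$ suffice. By Theorem 3.1, a guarantee valid for all $k$ requires groups of order at least $n/\varepsilon^2$ for a fixed average. For $\mathrm{EGEV}$, no group size gives such a guarantee when $n\ge2$ and $\varepsilon<1$.

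We next ask whether the same information could be used better. The *table of level $l$* consists of $X$, $B_1$, $p$, the points $x_S$, and the costs $\phi_i(x_S)$ for all $i$ and all $S\in\mathcal S_l$. A *rule* assigns to each table an interval $[L,U]$ that contains RP for every problem (1) producing that table. Both (3) and the pair (4), (6) are rules. The table determines EEV, so bounding RP and bounding VSS are equivalent when EEV is finite.

**Theorem 4.5.** *Let $n<l<k$, and consider problems satisfying (2).*

(a) *For every $p$, there is a table with $\mathrm{WS}=0$ on which every rule has $L\le l-n$ and $U\ge k-n$.*

(b) *If $p_i=1/k$ and $k$ is a multiple of $2l+n$, there is a table with $R=1$ on which every rule has $U-L\ge n/(4l+2n)$.*

**Proof.** See Examples A.4 and A.5. ∎

Thus no rule can reduce the factor in (8) below $(k-n)/(l-n)$, and (8) is asymptotically optimal as $k/n\to\infty$. For $n=1$, Lemmas 4.1 and 4.2 give exactly the optimal factor $(k-1)/(l-1)$. For equally likely scenarios, the smallest width that a rule can guarantee for all $k$ lies between

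$$\frac{nR}{4l+2n}\qquad\text{and}\qquad\frac{nR}{4l-4n}.$$

Hence (10) is asymptotically optimal as $l/n\to\infty$, including the constant $\frac14$.

The family $\mathcal S_l$ can be exponentially large. For fixed $n$, polynomially many of its members give similar guarantees. Arrange the scenarios around a circle in any order, and call a set of consecutive scenarios a *run*. Let $\mathcal R_l$ consist of the members of $\mathcal S_l$ that are unions of at most $n+1$ runs. It has at most $(kl)^{n+1}$ nonempty members.

**Theorem 4.6.** *Assume (2), let $2n+2\le l<k$, and put $t=l-2n-1$. Define $\mathrm{LB}'$ and $\mathrm{UB}'$ by (4)–(6) with $\mathcal R_l$ in place of $\mathcal S_l$. Then $\mathrm{LB}'\le\mathrm{RP}\le\mathrm{UB}'$ and, for every $\beta\ge0$,*

$$\mathrm{UB}'-\mathrm{WS}\le\frac kt(\mathrm{LB}'-\mathrm{WS}),\qquad
\mathrm{UB}'-\mathrm{LB}'\le\frac{k(n+1)\beta}{2t}+\sum_i(p_iR_i-\beta)^+.$$

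**Proof.** Validity follows as in Lemma 4.1. Every set $H$ of $n+1$ scenarios belongs to $\mathcal R_l$, and $z_H$ lies in the domain of $g_i$ for each $i\in H$. By Helly's theorem, $\mathrm{UB}'$ is finite.

We replace Lemma 4.3 by a theorem of Stromquist and Woodall [17]. It states that, given $m\ge2$ nonatomic probability measures on a circle and $\alpha\in[0,1]$, some union of at most $m-1$ arcs has measure $\alpha$ under each of them.

Let $s_i$ and $\gamma$ be as in Lemma 4.3, and divide a circle into $k$ cells of unit length. Take the $n+2$ measures whose densities on cell $i$ are proportional to

$$1,\quad K+\gamma_i,\quad K+s_i(1),\ \dots,\ K+s_i(n),$$

where $K$ makes all densities positive. Apply the theorem with $\alpha=t/k$, and let $\lambda_i$ be the covered length of cell $i$. Then

$$\sum_i\lambda_i=t,\qquad\sum_i\lambda_is_i=0,\qquad\sum_i\lambda_i\gamma_i=\frac tk\sum_i\gamma_i.$$

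A cell with fractional $\lambda_i$ has an endpoint of an arc in its interior, so there are at most $2n+2$ such cells. If there are any, at most $t-1$ coordinates equal one. In either case the support of $\lambda$ has at most $t+2n+1=l$ members.

The cells that one arc overlaps in positive length form a run, and only the first and last can be fractional. Hence every $S$ with $\{i\mid\lambda_i=1\}\subseteq S\subseteq\{i\mid\lambda_i>0\}$ belongs to $\mathcal R_l$. These include the support of $\lambda$ and every outcome of the random draw in the proof of Theorem 4.4. That proof now applies with $t$ in place of $l-n$ and with at most $2n+2$ fractional coordinates. ∎

These cheaper bounds are not claimed to dominate (3) on every problem.

## 5. Summary

The group subproblems determine VSS more accurately than the usual two chains reveal. Packing their values and interpolating their solutions gives an interval inside the usual one. For $l>n$, its endpoints satisfy a relative guarantee that needs no bound on the costs. For equally likely scenarios they also satisfy an absolute guarantee that is independent of the number of scenarios. Both guarantees are asymptotically optimal among rules using the same table. The proofs rely on convexity, and we have not treated integer variables or more than two periods.

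## Appendix A

In each example $X$ is a polytope of dimension at most $n$, and each $\phi_i$ is a nonempty sum of terms $\kappa(u\cdot x+\delta)^+$ with $\kappa\ge0$. An affine function that is nonnegative on $X$ is such a term.

All such problems have the form (1). A translation and slack variables put $X$ in standard form. Take $c_1=0$, and give each term its own row

$$y^+-y^-=\xi(\text{row})+u\cdot x,$$

with cost $\kappa y^+$. Set $\xi^i(\text{row})=\delta$ if the term belongs to $\phi_i$, and $\xi^i(\text{row})=-K$ otherwise. For large $K$, scenario $i$ has cost exactly $\phi_i$ on $X$.

For large $K$ the scenarios are also distinct, their mean is not one of them, and the cost under the mean vanishes on $X$. We may therefore take $\bar x=x_{\{1\}}$, and we do so. Recourse is complete, so including $\bar\xi$ in every group would change none of the examples.

**Example A.1.** *A fixed average recovers at most $\theta$ of EVPI.* For a set $H$ of $n+1$ scenarios, let $X$ be the unit simplex with coordinates indexed by $H$. Put $\phi_i(x)=x(i)/p_i$ for $i\in H$, and $\phi_i=0$ otherwise. Then $\mathrm{WS}=0$, $\mathrm{RP}=1$ and $\mathrm{FA}=\mathbf E\min_{i\in H}\mu_i/p_i$.

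The minimum vanishes unless $H$ lies in the support of $\mu$. Bounding each remaining minimum by the mean over $H$ gives

$$\sum_H\min_{i\in H}\frac{\mu_i}{p_i}\le\frac1{n+1}\binom{l-1}{n}\sum_i\frac{\mu_i}{p_i}.$$

The right side has expectation $\frac{k}{n+1}\binom{l-1}{n}=\theta\binom{k}{n+1}$. Some $H$ therefore has $\mathrm{FA}\le\theta$.

**Example A.2.** *A fixed average has square root error.* Let $X=[-1,1]^n$ and $\phi_i(x)=\frac12(1+u_i\cdot x)$. Choose the $u_i$ independently and uniformly from the $2n$ signed unit vectors. All costs lie in $[0,1]$, and

$$\min_X\sum_i\mu_i\phi_i=\tfrac12-\tfrac12\Bigl\|\sum_i\mu_iu_i\Bigr\|_1.$$

The function $M(\mu)=\mathbf E_u\|\sum_i\mu_iu_i\|_1$ is convex and symmetric. Among probability vectors supported on $l$ given indices, it is therefore least at the uniform vector. There it equals $(n/l)\mathbf E|Y|$, where $Y=u_1(1)+\dots+u_l(1)$.

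We have $\mathbf EY^2=l/n$ and $\mathbf EY^4=l/n+3l(l-1)/n^2\le4(l/n)^2$. Hölder's inequality gives

$$\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}\ge\tfrac12\sqrt{l/n}.$$

Thus $M(\mu)\ge\frac12\sqrt{n/l}$ whenever $\mu$ has at most $l$ positive entries. The Cauchy–Schwarz inequality gives $M(p)\le\sqrt{n/k}\le\frac14\sqrt{n/l}$. The mean of $\mathrm{RP}-\mathrm{FA}$ over the $u_i$ is at least $\frac18\sqrt{n/l}$, so some choice of the $u_i$ has at least this error.

**Example A.3.** *Every small group has a poor solution.* As in [5], we put penalties on disjoint caps of a disc. We add small linear terms that make the solution of each nonempty group unique.

Choose $q_1,\dots,q_k\in\mathbf R^2$, of length at most $\varepsilon/2$, so that the sums $q_S=\sum_{i\in S}q_i$ over nonempty sets are pairwise linearly independent. A generic choice has this property, because $\det(q_S,q_T)$ is a nonzero polynomial for $S\ne T$. Let $u_S=q_S/\|q_S\|_2$, and let $X$ be the convex hull of these points. Choose $\eta>0$ so that the caps $\{x\mid u_S\cdot x>1-\eta\}$ of the unit disc are disjoint. Put

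$$\phi_i(x)=\frac\varepsilon2-q_i\cdot x+\frac1\eta\sum_{T\ne\emptyset,\ i\notin T}(u_T\cdot x-1+\eta)^+.$$

Then $0\le\phi_i\le1+\varepsilon$ on $X$.

The linear part of the objective of group $S$ is least only at $u_S$, and the penalties of its members vanish there. Hence $x_S=u_S$. Every scenario outside $S$ costs at least one at this point, so $\mathrm{EGEV}(l)\ge1-l/k$. At $u_{\{1,\dots,k\}}$ all penalties vanish, so $0\le\mathrm{WS}\le\mathrm{RP}\le\varepsilon$.

**Example A.4.** *The limit on relative accuracy.* Let $X$ be the unit simplex with coordinates $x(0),\dots,x(n)$ and vertices $u^0,\dots,u^n$. For $0<\eta\le1$, put

$$p_j\phi_j(x)=(l-n)x(j)+\frac{k-l}{\eta}\bigl(x(j)-1+\eta\bigr)^+\quad(1\le j\le n),$$

and $p_i\phi_i(x)=x(0)$ for $i>n$. Then $\mathrm{WS}=0$.

If a nonempty $S\in\mathcal S_l$ omits some $j\le n$, take $x_S=u^j$ for the least such $j$. This point has group cost zero. Otherwise $S$ has $m\le l-n$ members beyond the first $n$. Its objective is then at least $(l-n)(1-x(0))+m\,x(0)\ge m$, and $x_S=u^0$ is optimal.

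These choices and all costs at the vertices are independent of $\eta$, so the table is too. For $\eta=1$, the expected cost is $k-n$ throughout $X$. For general $\eta$, the point $(1-\eta)u^1+\eta u^0$ has expected cost $(l-n)(1-\eta)+(k-n)\eta$. Letting $\eta\to0$ shows that every rule has $L\le l-n$ and $U\ge k-n$.

**Example A.5.** *The limit on absolute accuracy.* Let $X=[0,1]^n$ and $k=m(2l+n)$. For $0<\eta\le1$, define

$$\psi_\eta(\tau)=\frac\tau2+\frac{(\tau-1+\eta)^+}{2\eta}.$$

For each $j\le n$, take $m$ scenarios of type $j$, with cost $\psi_\eta(x(j))$. The other $2lm$ scenarios have cost $\frac1{2l}\sum_j(1-x(j))$. All costs lie in $[0,1]$, and all $w_i$ are zero.

The group objectives separate by coordinates. If a nonempty $S\in\mathcal S_l$ contains a scenario of type $j$, its objective increases in $x(j)$, because $\frac12>\frac{l-1}{2l}$. Then $x_S(j)=0$. Otherwise we may take $x_S(j)=1$. Since $\psi_\eta(0)=0$ and $\psi_\eta(1)=1$, the table is independent of $\eta$ and has $R=1$.

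The expected cost is

$$\frac1{2l+n}\sum_{j=1}^n\bigl(\psi_\eta(x(j))+1-x(j)\bigr).$$

It is minimized at $x(j)=1-\eta$, so $\mathrm{RP}=n(1+\eta)/(4l+2n)$. An interval containing these values for all $0<\eta\le1$ has length at least $n/(4l+2n)$.
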